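# Linear Convergence to Minimum-norm Solutions of Lipschitz Pseudomonotone Variational Inequalities with an Error Bound and a Finite-dimensional Solution Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a parameter-free method that converges strongly to the minimum-norm solution of any solvable variational inequality with a continuous pseudomonotone operator on a Hilbert space. Suppose further that the operator is Lipschitz continuous, that a Lipschitz error bound holds, and that the solution set has finite dimension $d$ modulo the lines it contains. Then the error after $n$ iterations is $O(\exp(-cn/(d+1)))$, where $c>0$ depends only on the Lipschitz and error bound constants. The solution need not be unique, and the space may be infinite-dimensional. For deterministic methods, with cost measured in operator evaluations, we show that the order $1/d$ of the exponent is optimal and that no linear rate can be guaranteed when $d=\infty$.

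**Keywords** Variational inequality · Pseudomonotone operator · Minimum-norm solution · Error bound · Linear convergence · Lower complexity bound

**Mathematics Subject Classification** 47J20 · 47J25 · 65K15 · 90C60

## 1 Introduction

Let $H$ be a real Hilbert space, $C\subset H$ a nonempty closed convex set, and $F:H\to H$ a continuous operator. We study the problem $VI(C,F)$ of finding $x^*\in C$ with

$$\langle Fx^*,x-x^*\rangle\ge 0\quad\forall x\in C. \tag{1}$$

Write $S$ for its solution set. If $F$ is pseudomonotone and $S\neq\emptyset$, then $S$ has a unique element of least norm, $z=P_S(0)$. Our question is how fast $z$ can be computed.

The extragradient method of Korpelevich (1976) and the subgradient extragradient method of Censor et al. (2011) do not select a particular solution. Kraikaew and Saejung (2014) obtained a selection by adding a Halpern step. For pseudomonotone problems, Thong et al. (2023) proposed the scheme

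$$\begin{cases}u_n=(1-\gamma_n)(x_n+\theta_n(x_n-x_{n-1})),\\ q_n=P_C(u_n-\tau_nFu_n),\\ T_n=\{x\in H:\langle u_n-\tau_nFu_n-q_n,x-q_n\rangle\le0\},\\ x_{n+1}=P_{T_n}(u_n-\tau_nFq_n),\end{cases}\tag{2}$$

with adaptive $\tau_n$ and $\theta_n$, and with $\gamma_n\to0$, $\sum\gamma_n=\infty$. Their main theorem states that $x_n\to z$ if $F$ is Lipschitz continuous and pseudomonotone and $\|F(\cdot)\|$ is sequentially weakly lower semicontinuous (the $*$-property). It gives no rate. They prove a linear rate for a second algorithm, under strong pseudomonotonicity, where the solution is unique. Scheme (2) itself fails to converge linearly even for $Fx=x-1$ on the real line (Example 1).

The usual substitute for strong pseudomonotonicity is the error bound

$$\operatorname{dist}(x,S)\le\kappa\|x-P_C(x-Fx)\|.$$

Under this bound, extragradient-type methods converge linearly to *some* solution; see Tseng (1995) and Solodov and Tseng (1996). For the *nearest* solution, the general dimension-free estimates known to us are sublinear. Under a linear error bound, Pang (2015) proved the rate $O(n^{-1/2})$ for the method of Haugazeau (1968), and Barros et al. (2026) proved the rate $O(\gamma_n^{1/2})$ for Halpern iterations. The recent selection methods of Díaz Millán (2026) and Boţ et al. (2026) come with polynomial estimates under other hypotheses. Cutting plane methods (Levin 1965; Newman 1965; Nemirovsky and Yudin 1983) do converge linearly in $\mathbb R^N$, but their guaranteed exponent tends to zero as $N\to\infty$.

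We show that the relevant dimension is that of the solution set. A single algorithm, which is given no constants of the problem, has the following properties.

- It converges strongly to $z$ whenever $F$ is continuous and pseudomonotone and $S\ne\emptyset$ (Theorem 3.1). Neither Lipschitz continuity nor the $*$-property is needed.
- It converges $R$-linearly to $z$ if, in addition, $F$ is Lipschitz continuous, the error bound holds on a specified ball, and $S$ has finite dimension $d$ modulo its lines. The exponent is of order $1/(d+1)$, whatever the dimension of $H$ (Theorem 4.1). Strongly pseudomonotone problems are a special case with $d=0$.
- In the worst case, no deterministic method based on evaluations of $F$ has a better order in $d$, or a linear rate for $d=\infty$ (Theorem 4.2).

The first property follows from the known shrinking projection argument; see Takahashi et al. (2008) and, for variational inequalities, Ye and He (2015). The contribution of this paper lies in the other two. The price is a more expensive iteration than (2), as explained in Remark 3.1.

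Sect. 2 collects the tools. Sect. 3 describes the algorithm and proves its convergence. The rate and its optimality are established in Sect. 4, and Sect. 5 gives examples.

## 2 Preliminaries

**Definition 2.1** The operator $F$ is *pseudomonotone* on $C$ if, for $x,y\in C$, the inequality $\langle Fx,y-x\rangle\ge0$ implies $\langle Fy,y-x\rangle\ge0$. It is *$\delta$-strongly pseudomonotone* on $C$, where $\delta>0$, if the same inequality implies $\langle Fy,y-x\rangle\ge\delta\|y-x\|^2$.

**Lemma 2.1** (Cottle and Yao 1992) *If $F$ is continuous and pseudomonotone on $C$, then*
$$S=\{p\in C:\langle Fq,q-p\rangle\ge0\ \ \forall q\in C\}.$$
*In particular, $S$ is closed and convex.*

**Definition 2.2** The *lineality space* of a nonempty closed convex set $S$ is the closed subspace $\Lambda=\{h\in H:S+\mathbb Rh\subset S\}$. The *reduced dimension* $d(S)$ is the dimension of the affine hull of $S\cap\Lambda^\perp$.

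Thus $d(S)\le\dim S$, and $d(S)=0$ for points and for closed affine subspaces.

For $\tau>0$ put $q_\tau(x)=P_C(x-\tau Fx)$ and $R_\tau(x)=x-q_\tau(x)$. Then $R_\tau(x)=0$ if and only if $x\in S$. The next estimate goes back to Gafni and Bertsekas (1984).

**Lemma 2.2** *For $x\in H$ and $0<\tau\le1$ we have $\|R_\tau(x)\|\ge\tau\|R_1(x)\|$.*

*Proof* The vector $R_\tau(x)/\tau-Fx$ is normal to $C$ at $q_\tau(x)$. Monotonicity of the normal cone gives $\langle R_\tau-\tau R_1,R_1-R_\tau\rangle\ge0$. By the Cauchy–Schwarz inequality, $(\|R_\tau\|-\tau\|R_1\|)(\|R_\tau\|-\|R_1\|)\le0$. ∎

**Lemma 2.3** (Grünbaum 1960) *Let $K\subset\mathbb R^j$ be compact and convex with nonempty interior. A half-space whose boundary passes through the centroid of $K$ contains at most the fraction $1-1/\mathrm e$ of the volume of $K$.*

**Lemma 2.4** *Let $\bar p_0,\dots,\bar p_j\in H$ be affinely independent, with affine hull $\bar W$, and let $B\subset H$ be bounded. There are $M,\eta_0>0$ such that, if $\max_i\|p_i-\bar p_i\|\le\eta\le\eta_0$ and $W=\operatorname{aff}\{p_0,\dots,p_j\}$, then*
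$$|\operatorname{dist}(x,W)-\operatorname{dist}(x,\bar W)|\le M\eta\quad\forall x\in B.$$

*Proof* For small $\eta_0$, the Gram matrices of $p_1-p_0,\dots,p_j-p_0$ have uniformly bounded inverses. Hence the barycentric coordinates of $P_Wx$ and $P_{\bar W}x$ are uniformly bounded for $x\in B$. Using the same coordinates with the other family of points moves either projection by at most $M\eta$. ∎

For a continuous convex function $G:H\to\mathbb R$, let $\operatorname{prox}_Gy$ be the minimizer of $G+\frac12\|\cdot-y\|^2$. We use the following standard facts (Bauschke and Combettes 2017, Chaps. 12 and 16). Both $\operatorname{prox}_G$ and $I-\operatorname{prox}_G$ are firmly nonexpansive. The fixed points of $\operatorname{prox}_G$ are the minimizers of $G$. Finally, $y-\operatorname{prox}_Gy\in\partial G(\operatorname{prox}_Gy)$.

**Lemma 2.5** *Let $G'\le G''$ be continuous convex functions, $y'=\operatorname{prox}_{G'}y$ and $y''=\operatorname{prox}_{G''}y$. Then $\|y''-y'\|^2\le G''(y')-G'(y')$.*

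*Proof* Adding the strong convexity inequalities of the two minimization problems gives $\|y''-y'\|^2\le(G''-G')(y')-(G''-G')(y'')$. ∎

## 3 Main Results

The standing assumptions are as follows.

**Condition 1** $C$ is a nonempty closed convex subset of $H$.

**Condition 2** $F$ is continuous on $H$ and pseudomonotone on $C$.

**Condition 3** $S\neq\emptyset$.

The algorithm accesses $F$ and $C$ only through the projection and contraction step of Solodov and Tseng (1996) and He (1997). For $x\in H$, let $\tau=\tau(x)$ be the largest number in $\{1,\frac12,\frac14,\dots\}$ with

$$\tau\|Fx-Fq_\tau(x)\|\le\tfrac12\|x-q_\tau(x)\|, \tag{3}$$

and let $q=q_\tau(x)$. If $q=x$, set $Tx=x$. Otherwise set

$$a=x-q-\tau(Fx-Fq),\qquad \beta=\frac{\langle a,x-q\rangle}{\|a\|^2},\qquad Tx=x-\beta a. \tag{4}$$

We also write
$$r(x)=\|x-Tx\|,\qquad D(x)=\{p\in H:\langle x-Tx,p-Tx\rangle\le0\}.$$

**Lemma 3.1** *Under Conditions 1–3 the map $T$ is well defined, and the following hold.*

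(i) *$S\subset D(x)$, $r(x)=\operatorname{dist}(x,D(x))\le\operatorname{dist}(x,S)$, and*
$$\|Tx-p\|^2\le\|x-p\|^2-r(x)^2\quad\forall p\in D(x). \tag{5}$$

(ii) *$r(x)\ge\frac12\|x-q\|\ge\frac12\tau(x)\|R_1(x)\|$.*

(iii) *If $y_n\to y$ in norm and $r(y_n)\to0$, then $y\in S$.*

*Proof* If $x\in S$, then $\tau(x)=1$, $Tx=x$ and $D(x)=H$, so (i) and (ii) are clear. Let $x\notin S$.

We first check that (3) holds strictly for all small $\tau$. If $x\notin C$, its left side tends to zero and its right side is at least $\frac12\operatorname{dist}(x,C)$. If $x\in C$, then $Fq_\tau(x)\to Fx$, while $\|R_\tau(x)\|/\tau\ge\|R_1(x)\|>0$.

By (3), $\|a-(x-q)\|\le\frac12\|x-q\|$. Hence $a\ne0$ and
$$2\langle a,x-q\rangle\ge\|a\|^2+\tfrac34\|x-q\|^2\ge\|a\|\,\|x-q\|.$$
This gives $\beta\ge\frac12$ and, with Lemma 2.2, assertion (ii).

For $p\in S$, the projection inequality for $q$ gives $\langle a,q-p\rangle\ge\tau\langle Fq,q-p\rangle\geq 0$. Since $\langle a,Tx-q\rangle=0$, we obtain

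$$\langle x-Tx,Tx-p\rangle=\beta\langle a,q-p\rangle\ge\tfrac\tau2\langle Fq,q-p\rangle\ge0. \tag{6}$$

Thus $S\subset D(x)$. The rest of (i) holds because $Tx=P_{D(x)}x$.

Finally, if $y\notin S$, some dyadic $\tau_0$ satisfies (3) strictly at $y$, and hence on a neighbourhood of $y$. By (ii), $\liminf r(y_n)\ge\frac12\tau_0\|R_1(y)\|>0$. This proves (iii). ∎

**Algorithm 3.1**

**Initialization:** Set $n=0$, $\Omega_0=H$ and $x_0=0$. Let $\mathcal P$ be the ordered list whose only entry is $0$. Two operations are used.

- To *visit* a point $y$ is to compute $Ty$ and $Tx_n$, put
$$\Omega_{n+1}=\Omega_n\cap D(y)\cap D(x_n),\qquad x_{n+1}=P_{\Omega_{n+1}}(0), \tag{7}$$
and increase $n$ by one. **Each visit counts as one iteration.**
- To *refine* $y$ with tolerance $\eta$ is to visit $y,Ty,T^2y,\dots$ up to and including the first point $y'$ with $r(y')\le\eta$, and to replace $y$ by $y'$.

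**Stages:** For $k=1,2,\dots$, put $\epsilon=\epsilon_k=2^{-2^k}$ and perform the following steps.

**Step 1.** Refine every entry of $\mathcal P$ with tolerance $\epsilon^6$.

**Step 2.** Keep the first entry and scan the others in order. Keep an entry if its distance from the affine hull of those already kept is at least $\epsilon^3$, and delete it otherwise. Let $p_0,\dots,p_j$ be the entries kept, $W$ their affine hull, and $c$ their arithmetic mean.

**Step 3.** If $j\ge1$, set $K=\{x\in W:\|x\|\le\|p_0\|+1\}$ and repeat the following $\lceil5j\ln(1/\epsilon)\rceil$ times. Visit the centroid $y$ of $K$ and put
$$g=\begin{cases}y-Ty&\text{if }r(y)>\epsilon,\\ y&\text{otherwise.}\end{cases}$$
If $g$ is orthogonal to $W-c$, go to Step 4. Otherwise replace $K$ by $\{x\in K:\langle g,x-y\rangle\le0\}$.

**Step 4.** Compute
$$w=\operatorname*{argmin}_{x\in\Omega_n}\left\{\|x\|^2+\epsilon^{-4}\operatorname{dist}(x,W)^2\right\},\qquad v=w-P_Ww.$$
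Let $u=v/\|v\|$, with $u=0$ if $v=0$. Append $c+\epsilon^3u$ to the end of $\mathcal P$.

**Remark 3.1** Step 3 is the centre of gravity method of Levin (1965) and Newman (1965), run in the affine hull of a few approximate solutions. Alternately optimizing over such a hull and enlarging it is an idea familiar from Wolfe (1976). Here, however, we cannot minimize linear functions over $S$ to find a new point. Step 4 tests a single direction $u$ instead. The next refinement either finds a new dimension of $S$ or produces half-spaces showing that almost nothing is gained in that direction.

The method stores all its half-spaces. The problems in (7) and Step 4 are finite-dimensional quadratic programs in the span of the stored normals and points, and Step 3 requires centroids in dimension $j$. Our estimates count iterations, evaluations of $F$ and projections onto $C$. They do not count this auxiliary work.

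**Theorem 3.1** *Under Conditions 1–3, Algorithm 3.1 generates an infinite sequence $\{x_n\}$ that converges in norm to $z=P_S(0)$.*

*Proof* By (5), $\sum_ir(T^iy)^2\le\|y-z\|^2$, so every refinement terminates. Each stage therefore makes a finite and positive number of visits.

The sets $\Omega_n$ are closed, convex and decreasing, and they contain $S$. The projection inequality gives

$$\|p-x_n\|^2\le\|p\|^2-\|x_n\|^2\quad\forall p\in\Omega_n. \tag{8}$$

Hence $\|x_n\|$ is nondecreasing and at most $\|z\|$. Taking $p=x_m$ with $m\ge n$ shows that $\{x_n\}$ is a Cauchy sequence. Let $\bar x$ be its limit. Since $x_{n+1}\in D(x_n)$, we have $r(x_n)\le\|x_{n+1}-x_n\|\to0$. Lemma 3.1(iii) gives $\bar x\in S$, and $\|\bar x\|\le\|z\|$ forces $\bar x=z$. ∎

## 4 Convergence Rate

We keep the same algorithm and add one assumption. Put $B=\{x\in H:\|x-z\|\le3\|z\|+1\}$.

**Condition 4** $F$ is $L$-Lipschitz continuous on $H$, and at least one of the following holds:

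(a) there is $\kappa>0$ with $\operatorname{dist}(x,S)\le\kappa\|R_1(x)\|$ for all $x\in B$;

(b) there is $\delta>0$ with $\langle Fq,q-p\rangle\ge\delta\operatorname{dist}(q,S)^2$ for all $q\in C$ and $p\in S$.

The customary local error bound, required only where $\|R_1(x)\|$ is below a fixed threshold, implies (a) with a possibly larger $\kappa$, because $B$ is bounded. Strong pseudomonotonicity implies (b).

Set $\underline\tau=\min\{1,1/(4L)\}$ and
$$\chi=\max\{1,\,4\kappa^2/\underline\tau^2\}\ \text{ in case (a)},\qquad \chi=\max\{8,\,2/(\delta\underline\tau)\}\ \text{ in case (b)}.$$

**Lemma 4.1** *Under Conditions 1–4, each iteration uses at most $4+2\log_2(1/\underline\tau)$ evaluations of $F$ and at most as many projections onto $C$. Moreover, for $x\in B$,*

$$\operatorname{dist}(Tx,S)^2\le(1-1/\chi)\operatorname{dist}(x,S)^2,\qquad \operatorname{dist}(x,S)\le2\chi\,r(x). \tag{9}$$

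*Proof* Every $\tau\le1/(2L)$ satisfies (3), so $\tau(x)\ge\underline\tau$. This gives the count.

In case (a), Lemma 3.1(ii) gives $r(x)\ge\underline\tau\operatorname{dist}(x,S)/(2\kappa)$, and the first inequality follows from (5) with $p=P_Sx$. In case (b), we use (6) with $p=P_Sx$ and Lemma 3.1(ii) to get
$$\operatorname{dist}(Tx,S)^2\le\operatorname{dist}(x,S)^2-\tfrac14\|x-q\|^2-\underline\tau\delta\operatorname{dist}(q,S)^2.$$
The first inequality follows because $\operatorname{dist}(x,S)^2\le2\|x-q\|^2+2\operatorname{dist}(q,S)^2$.

In both cases $\operatorname{dist}(x,S)\le r(x)+(1-\frac1{2\chi})\operatorname{dist}(x,S)$, which is the second inequality. ∎

**Theorem 4.1** *Let Conditions 1–4 hold and let $d=d(S)<\infty$. Then there is a constant $M$, depending on the problem, such that the sequence generated by Algorithm 3.1 satisfies*

$$\|x_n-z\|\le M\exp\left(-\frac{n}{400\,\chi\,(d+1)}\right)\quad\forall n\ge0. \tag{10}$$

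*Proof* The argument consists of six claims. Constants in $O(\cdot)$ may depend on the problem but not on the stage $k$. An entry of $\mathcal P$ is regarded as the same entry after it has been refined. Let $n_k$ be the value of $n$ at the end of Step 1 of stage $k$.

**Claim 1.** *All entries of $\mathcal P$, and all points of the sets $K$ in Step 3, lie in $B\cap\Lambda^\perp$.*

Neither applying $T$ nor taking means increases the largest distance to $z$. Thus every entry is within $\|z\|+\sum_k\epsilon_k^3\le\|z\|+1$ of $z$. The first entry is an iterate of $0$, so $\|p_0\|\le2\|z\|$. This gives $K\subset B$.

Since $z+\Lambda\subset D(x)$, we have $x-Tx\in\Lambda^\perp$ for every $x$. Hence $T$ maps $\Lambda^\perp$ into itself, and $\Omega_n+\Lambda=\Omega_n$. Suppose that the current entries lie in $\Lambda^\perp$, so that $W\subset\Lambda^\perp$. Then $P_{\Lambda^\perp}$ maps $\Omega_n$ into itself and does not increase the objective in Step 4. By uniqueness of the minimizer, $w\in\Lambda^\perp$. The new entry therefore lies in $\Lambda^\perp$, and the claim follows by induction.

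**Claim 2.** *Each entry $p$ has a limit $\bar p=\lim_iT^ip\in S\cap\Lambda^\perp$, which is unchanged by refinement. After Step 1 of stage $k$,*

$$\|p-\bar p\|\le4\chi\epsilon_k^6. \tag{11}$$

By (5), $T$ maps $B$ into itself. By (9),

$$r(T^ip)\le\operatorname{dist}(T^ip,S)\le(3\|z\|+1)\,\mathrm e^{-i/(2\chi)}. \tag{12}$$

So the orbit converges to a point $\bar p\in S\cap\Lambda^\perp$. Refinement only moves $p$ along this orbit. From (5) we get $\|\bar p-P_Sp\|\le\|p-P_Sp\|$. Hence $\|p-\bar p\|\le2\operatorname{dist}(p,S)\le4\chi r(p)$, which gives (11).

**Claim 3.** *There is $j\le d$ such that, at all sufficiently late stages, Step 2 keeps the same $j+1$ entries. Their limits $\bar p_0,\dots,\bar p_j$ are affinely independent.*

Call positions $0,\dots,i$ *settled* if, from some stage on, they are occupied after Step 2 by the same entries, and the limits of these entries are affinely independent. Position $0$ is settled.

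Suppose that positions $0,\dots,i$ are settled, and let $\bar W_i=\operatorname{aff}\{\bar p_0,\dots,\bar p_i\}$. By (11) and Lemma 2.4, there is $M_i$ such that, in Step 2 of every late stage $l$, every entry $p$ satisfies
$$\left|\operatorname{dist}(p,\operatorname{aff}\{p_0,\dots,p_i\})-\operatorname{dist}(\bar p,\bar W_i)\right|\le M_i\epsilon_l^6.$$
If no further entry is kept at any late stage, take $j=i$. Otherwise some entry $p$ is kept in position $i+1$ at a stage $k$, which we may take as large as we wish. Then
$$\operatorname{dist}(\bar p,\bar W_i)\ge\epsilon_k^3-M_i\epsilon_k^6\ge\tfrac12\epsilon_k^3.$$
For $l>k$ we have $\epsilon_l\le\epsilon_k^2$, and so $\frac12\epsilon_k^3-M_i\epsilon_l^6\ge\epsilon_l^3$ when $k$ is large. New entries are appended after $p$. Thus $p$ is kept in position $i+1$ at every later stage, and positions $0,\dots,i+1$ are settled.

The set $S\cap\Lambda^\perp$ contains at most $d+1$ affinely independent points, so this process stops at some $j\le d$.

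From now on $k$ is large and $\epsilon=\epsilon_k$. The symbols $p_i,W,c,w,v,u$ refer to stage $k$.

**Claim 4.** *$\|v\|=O(\epsilon^2)$ and $\|w\|^2\ge\|z\|^2-O(\epsilon)$.*

The point $\bar p_0$ is feasible in Step 4, so (11) gives
$$\|w\|^2+\epsilon^{-4}\|v\|^2\le\|\bar p_0\|^2+O(\epsilon^8).$$
This proves the first estimate. It also shows that $\|P_Ww\|\le\|p_0\|+1$ for large $k$. For the second estimate it suffices to prove $\|w\|\ge\|z\|-O(\epsilon)$. If $j=0$, this follows from $w=p_0+v$ and (11).

Let $j\ge1$, and let $K_0$ be the initial set in Step 3. It contains the unit ball of $W$ centred at $p_0$. The set
$$K'=(1-\epsilon^2)P_Ww+\epsilon^2K_0\subset K_0$$
has $j$-dimensional volume $\epsilon^{2j}\operatorname{vol}K_0$.

There exist a pair $(y,g)$ from Step 3 and a point $x\in K'$ with
$$\langle g,x-y\rangle\ge0.$$
This is clear if Step 3 ended at a vector $g$ orthogonal to $W-c$. Otherwise Lemma 2.3 and the inequality $5\ln\frac{\mathrm e}{\mathrm e-1}>2$ show that the final set $K$ has smaller volume than $K'$, so some point of $K'$ was removed. In either case $\|x-w\|=O(\epsilon^2)$.

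Suppose that $r(y)>\epsilon$, so that $g=y-Ty$. Since $w\in D(y)$, we have $\langle g,w-y\rangle\le-\|g\|^2$. Then $\langle g,x-w\rangle\ge\|g\|^2$, and $\|x-w\|>\epsilon$. This is impossible for large $k$.

Therefore $r(y)\le\epsilon$ and $g=y$. Using (9), we obtain
$$\|x\|\ge\|y\|\ge\|z\|-\operatorname{dist}(y,S)\ge\|z\|-2\chi\epsilon,$$
and the claim follows.

**Claim 5.** *$\langle u,x_{n_{k+1}}-c\rangle\le O(\epsilon^3)$.*

Let $p$ be the result of refining $c+\epsilon^3u$ at stage $k+1$, and put $h=p-c$. The vector $h$ is bounded by Claim 1. Every half-space used in this refinement contains $\Omega_{n_{k+1}}$. By (5), $\|p-x\|\le\|c+\epsilon^3u-x\|$ for all $x$ in that set. Squaring gives

$$\epsilon^3\langle u,x-c\rangle\le\langle h,x-c\rangle+\tfrac12\epsilon^6\quad\forall x\in\Omega_{n_{k+1}}. \tag{13}$$

We show that $\|h\|=O(\epsilon^6)$. Let $\bar c$ and $\bar W$ be the mean and the affine hull of $\bar p_0,\dots,\bar p_j$, and let $V=\bar W-\bar c$. These objects do not depend on $k$.

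Take $x=\bar p_i$ in (13). Since $\langle u,p_i-c\rangle=0$, estimate (11) gives
$$\langle h,\bar p_i-\bar c\rangle\ge-O(\epsilon^6),\qquad i=0,\dots,j.$$
These $j+1$ inner products add up to zero, so each has absolute value $O(\epsilon^6)$. The fixed vectors $\bar p_i-\bar c$ span $V$. Hence $\|P_Vh\|=O(\epsilon^6)$.

By Claim 3, the entry $p$ is deleted at stage $k+1$. Its distance from the affine hull formed at that stage is therefore less than $\epsilon_{k+1}^3=\epsilon^6$. By Lemma 2.4 and (11),
$$\|P_{V^\perp}h\|\le\operatorname{dist}(p,\bar W)+\operatorname{dist}(c,\bar W)=O(\epsilon^6).$$
Thus $\|h\|=O(\epsilon^6)$. Taking $x=x_{n_{k+1}}$, whose norm is at most $\|z\|$, in (13) proves the claim.

**Claim 6.** *Estimate (10) holds.*

The point $x=x_{n_{k+1}}$ is feasible for Step 4 of stage $k$. The optimality condition for $w$ gives $\langle w+\epsilon^{-4}v,x-w\rangle\ge0$. By Claims 4 and 5,
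$$\langle v,x-w\rangle=\|v\|\langle u,x-c\rangle-\|v\|^2\le O(\epsilon^5).$$
Consequently
$$\|x\|^2\ge\|w\|^2+2\langle w,x-w\rangle\ge\|z\|^2-O(\epsilon).$$
Since $\|x_n\|$ is nondecreasing, (8) with $p=z$ yields

$$\|x_n-z\|=O(\epsilon_k^{1/2})\quad\text{uniformly for }n\ge n_{k+1}. \tag{14}$$

It remains to count visits. Put $\ell_k=\ln(1/\epsilon_k)=2^k\ln2$. At a late stage, Step 1 refines at most $d+2$ entries, and by (12) each needs at most $12\chi\ell_k+O(1)$ visits. Step 3 needs at most $5d\ell_k+1$ visits. So a late stage makes at most $25\chi(d+1)\ell_k$ visits. As $\sum_{i\le k+2}\ell_i\le8\ell_k$, there is $M_0$ with
$$n_{k+2}\le M_0+200\chi(d+1)\ell_k.$$
For large $n$, choose $k$ with $n_{k+1}\le n<n_{k+2}$. Then
$$\epsilon_k^{1/2}=\mathrm e^{-\ell_k/2}\le\exp\left(-\frac{n-M_0}{400\chi(d+1)}\right),$$
and (14) gives (10). The finitely many remaining indices are covered by enlarging $M$. ∎

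**Remark 4.1** If $F$ is $\delta$-strongly pseudomonotone and $L\ge\max\{\delta,\frac14\}$, then $d=0$ and $\chi=8L/\delta$. The exponent in (10) is then of order $\delta/L$, as in Theorem 4.2 of Thong et al. (2023), though with a smaller numerical factor.

**Remark 4.2** Under Conditions 1–4 with $d(S)=\infty$, the algorithm retains the order $n^{-1/2}$, by the argument of Pang (2015). Indeed, $\Delta_n=\|z\|^2-\|x_n\|^2$ satisfies
$$\Delta_n\le2\|z\|\operatorname{dist}(x_n,S)\le4\chi\|z\|r(x_n),\qquad\Delta_{n+1}\le\Delta_n-r(x_n)^2.$$
Hence $\|x_n-z\|^2\le\Delta_n\le16\chi^2\|z\|^2/n$.

We turn to the dependence on $d$. Take $C=H$. A *deterministic method* is any rule that chooses $y_0\in H$ and then each $y_n$ as a function of $Fy_0,\dots,Fy_{n-1}$. Its memory and arithmetic are unrestricted. If a method reports approximations other than its evaluation points, we insert them as extra evaluation points, which at most doubles $n$.

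**Theorem 4.2** *Let $H=\mathbb R^d$ with $d\ge2$, or $H=\ell^2$, and let $C=H$. For every deterministic method there is a monotone $1$-Lipschitz operator $F$ with $S\ne\emptyset$, $d(S)=\dim H$ and*
$$\operatorname{dist}(y,S)\le9\|Fy\|\quad\forall y\in H,$$
*such that, for all $n\ge0$,*
$$\|y_n-z\|\ge\frac{16^{-n/(d-1)}}{2000\,(d-1)^2}\ \text{ if }H=\mathbb R^d,\qquad \|y_n-z\|\ge\frac1{2000\,(n+1)^5}\ \text{ if }H=\ell^2.$$

*Proof* We use a resisting oracle that reveals one coordinate at a time, as in Nemirovsky and Yudin (1983). Offsets make it stable under smoothing, as in Guzmán and Nemirovski (2015). The additional tasks are to hide the minimum-norm point of the zero set and to keep the error bound constant independent of $d$.

Write $H=E\times\mathbb R$, with points $y=(x,t)$. In the first case let $E=\mathbb R^{d-1}$ and $m_k=d-1$. In the second let $E=\ell^2$ and $m_k=2^k$. Let $e_i$ be the coordinate vectors of $E$. The evaluations are divided into consecutive rounds $k=0,1,\dots$ of lengths $m_k$. Put
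$$\lambda_k=\frac{16^{-k}}{24m_0},\qquad\rho_k=\frac{\lambda_k}{64m_k},\qquad\eta_k=\lambda_k\rho_k.$$
Then $\lambda_k\le1/(24m_k)$, $\rho_{k+1}\le\rho_k/16$ and $\eta_{k+1}\le\eta_k/256$.

Round $k$ starts from a point $(c_k,b_k)$, with $(c_0,b_0)=(0,1)$. Define
$$g_k=-c_k/b_k,\qquad A_k(x)=b_k+\langle g_k,x-c_k\rangle,\qquad\xi^k(x)=(x-c_k)/\rho_k.$$
During the round we choose an ordering $i_1,\dots,i_{m_k}$ of $\{1,\dots,m_k\}$ and signs $\sigma_1,\dots,\sigma_{m_k}$. Their dependence on $k$ is suppressed. Set
$$f_{k,0}=A_k+\eta_k(\|\xi^k\|_\infty-2),\qquad f_{k,s}=A_k+\eta_k\Big(\sigma_s\xi^k_{i_s}-\frac s{4m_k}\Big)\quad(1\le s\le m_k),$$
$$c_{k+1}=c_k-\rho_k\sum_s\sigma_se_{i_s},\qquad b_{k+1}=A_k(c_{k+1})-\tfrac34\eta_k.$$

For $\omega\in(0,\infty]$ let $\psi_\omega(\alpha)=\sup_{0\le\theta<\omega}(\theta\alpha-\theta^2/2)$. This function is convex in $\alpha$ and nondecreasing in both $\alpha$ and $\omega$. It vanishes exactly for $\alpha\le0$, equals $\alpha^2/2$ for $0\le\alpha\le\omega$, and is $\omega$-Lipschitz when $\omega<\infty$. With $\omega_{-1}=\infty$ and $\omega_k=4\eta_k$, put
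$$G_{k,0}(x,t)=\psi_{\omega_{k-1}}(f_{k,0}(x)-t),\qquad G_{k,s}(x,t)=\psi_{\omega_k}(f_{k,s}(x)-t)\quad(s\ge1).$$
Order the pairs $(k,s)$ lexicographically. The thresholds $\omega$ are nonincreasing in this order. Finally let
$$f=\sup_{k,s}f_{k,s},\qquad G=\sup_{k,s}G_{k,s},\qquad F=I-\operatorname{prox}_G.$$
Claims 1–3 hold for any orderings and signs. These are chosen in Claim 4.

**Claim 1.** *The construction is well defined, and $\|g_{k+1}-g_k\|_1\le\lambda_k/16$. Every $f_{l,s}$ with $l\ge k$ is at most $U_k:=f_{k,0}+2\eta_k$, and*

$$U_{k+1}\le A_k+\tfrac18\eta_k(\|\xi^k\|_\infty-5). \tag{15}$$

We have $\|c_{k+1}-c_k\|_1=m_k\rho_k=\lambda_k/64$, and the sum of these numbers is less than $10^{-3}$. If $b_k\ge\frac12$, then $|b_{k+1}-b_k|\le(\|g_k\|_1+\lambda_k)\rho_k\le\rho_k$. By induction, $|b_k-1|\le10^{-3}$ for all $k$. Hence
$$\|g_{k+1}-g_k\|_1\le2m_k\rho_k+4\|c_k\|_1\rho_k\le3m_k\rho_k\le\lambda_k/16.$$
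Next,

$$A_{k+1}(x)=A_k(x)-\tfrac34\eta_k+\langle g_{k+1}-g_k,x-c_{k+1}\rangle. \tag{16}$$

Since $U_{k+1}(x)=A_{k+1}(x)+\lambda_{k+1}\|x-c_{k+1}\|_\infty$ and $\|x-c_{k+1}\|_\infty\le\rho_k(\|\xi^k(x)\|_\infty+1)$, inequality (15) follows. In particular, $U_{k+1}\le U_k$. As $f_{k,s}\le U_k$ for every $s$, the claim is proved.

**Claim 2.** *$F$ is monotone and $1$-Lipschitz, $S=\{(x,t):t\ge f(x)\}$, $d(S)=\dim H$, and the stated error bound holds.*

By Claim 1, the nonnegative convex function $G$ is bounded on bounded sets, so it is continuous. It vanishes exactly on the epigraph of $f$. Thus $F$ is firmly nonexpansive and $S$ is this epigraph. Since $f_{0,0}\le f\le U_0$, the set $S$ has interior points and contains no line. Hence $d(S)=\dim H$.

Let $y=(x,t)$ with $\alpha=f(x)-t>0$, and choose $k\ge0$ with $\omega_k<\alpha\le\omega_{k-1}$. By Claim 1, some pair $(l,s)\le(k,0)$ satisfies
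$$f_{l,s}(x)-t\ge\alpha-2\eta_k\ge\alpha/2.$$
Its threshold is at least $\alpha$. Therefore $G(y)\ge\alpha^2/8\ge\operatorname{dist}(y,S)^2/8$.

Now let $y\in H$ be arbitrary and $\hat y=\operatorname{prox}_Gy$. Since $Fy\in\partial G(\hat y)$,
$$\tfrac18\operatorname{dist}(\hat y,S)^2\le G(\hat y)\le\langle Fy,\hat y-P_S\hat y\rangle\le\|Fy\|\operatorname{dist}(\hat y,S).$$
So $\operatorname{dist}(y,S)\le\|Fy\|+\operatorname{dist}(\hat y,S)\le9\|Fy\|$.

**Claim 3.** *The minimum-norm solution is $z=(c^*,b^*):=\lim_k(c_k,b_k)$.*

The limit exists by the estimates in Claim 1, and $\|c^*-c_{k+1}\|_\infty\le\rho_k/15$. Thus

$$\|\xi^k(c^*)\|_\infty\le\tfrac{16}{15},\qquad\sigma_s\xi^k_{i_s}(c^*)\le-\tfrac{14}{15}\quad(1\le s\le m_k). \tag{17}$$

It follows that $f_{k,s}(c^*)\le A_k(c^*)-\frac{14}{15}\eta_k$ for $0\le s\le m_k$. On the other hand, summing (16) at $x=c^*$ gives
$$b^*\ge A_k(c^*)-\left(\tfrac34+\tfrac1{240}\right)\sum_{l\ge k}\eta_l\ge A_k(c^*)-\tfrac45\eta_k.$$
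Hence $(c^*,b^*)\in S$.

Every $(x,t)\in S$ satisfies $t\ge A_k(x)-2\eta_k$. Letting $k\to\infty$ and multiplying by $b^*$, we get
$$\langle c^*,x-c^*\rangle+b^*(t-b^*)\ge0.$$
This inequality characterizes $P_S(0)$.

**Claim 4.** *The orderings and signs can be chosen so that every evaluation point $y$ of round $k$ satisfies $\|y-z\|\ge\frac{14}{15}\rho_k$.*

Let $y$ be the $s$th evaluation point of round $k$. Let $G'$ be the maximum of the functions $G_{l,s'}$ with $(l,s')<(k,s)$, all of which are already determined. Put $y'=(x',t')=\operatorname{prox}_{G'}y$. Among the indices $i\le m_k$ not yet used in this round, choose $i_s$ to maximize $|\xi_i^k(x')|$. Choose $\sigma_s$ so that
$$\mu:=\sigma_s\xi^k_{i_s}(x')\ge0.$$
Put $G''=\max\{G',G_{k,s}\}$ and $y''=(x'',t'')=\operatorname{prox}_{G''}y$, and give the method the answer $y-y''$. We must check that this equals $Fy$, whatever is chosen later.

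Since $f_{k,s}\le f_{k,0}+2\eta_k$, we have
$$G_{k,s}\le G_{k,0}+2\omega_k\eta_k\le G'+8\eta_k^2.$$
Lemma 2.5 gives $\|y''-y'\|\le3\eta_k$. So $\xi:=\xi^k(x'')$ satisfies
$$\|\xi-\xi^k(x')\|_\infty\le3\lambda_k\le\frac1{8m_k}.$$
Consequently $\sigma_s\xi_{i_s}\ge\mu-1/(8m_k)$, whereas $\sigma_{s'}\xi_{i_{s'}}\le\mu+1/(8m_k)$ for $s'>s$. In view of the offsets,
$$f_{k,s'}(x'')\le f_{k,s}(x'')\quad(s'>s),\qquad f_{k,s}(x'')\ge A_k(x'')-\tfrac38\eta_k.$$
By (15), the value at $x''$ of any function from a later round is at most $f_{k,s}(x'')$ if $\|\xi\|_\infty\le2$, and at most $f_{k,0}(x'')$ otherwise. Since the thresholds do not increase, $G(y'')=G''(y'')$. Lemma 2.5, applied to $G''\le G$, now gives $\operatorname{prox}_Gy=y''$. The answer was therefore correct.

Finally, $0\le G'\le G$ and $G(z)=0$, so $\operatorname{prox}_{G'}z=z$. By nonexpansiveness, (17) and $\mu\ge0$,
$$\|y-z\|\ge\|y'-z\|\ge|x'_{i_s}-c^*_{i_s}|\ge\tfrac{14}{15}\rho_k.$$
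This proves the claim.

To finish, let $y_n$ belong to round $k$. In the first case $k\le n/(d-1)$ and $\rho_k=16^{-k}/(1536(d-1)^2)$. In the second case $2^k\le n+1$ and $\rho_k=32^{-k}/1536$. Both bounds follow from Claim 4. ∎

**Remark 4.3** For $L=1$ and $\kappa=9$, both $\chi$ and the number of evaluations per iteration are bounded by absolute constants. On this class, Theorems 4.1 and 4.2 show that the best worst-case exponent of $R$-linear convergence per evaluation, over deterministic methods, is of exact order $1/d$ for $d\ge2$. We do not claim that the dependence on $\chi$ is optimal, or that $M$ in (10) is uniform over the class.

## 5 Illustrations

The examples below are analytical.

**Example 1** Let $H=C=\mathbb R$ and $Fx=x-1$, so that $z=1$. Scheme (2) gives $x_{n+1}-1=(1-\tau_n+\tau_n^2)(u_n-1)$, and the factor $1-\tau_n+\tau_n^2$ is at least $\frac34$. With $0\le\theta_n\le\theta$ and $\gamma_n\in(0,1)$, the definition of $u_n$ yields
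$$\gamma_n\le\tfrac43|x_{n+1}-1|+(1+\theta)|x_n-1|+\theta|x_{n-1}-1|.$$
Hence $\sum|x_n-z|=\infty$ for every admissible choice of parameters, and (2) does not converge linearly. Theorem 4.1 applies to this problem with $d=0$.

**Example 2** Let $C\subset\mathbb R^N$ be a polyhedron, let $F$ be affine and pseudomonotone on $C$, and let $S\neq\emptyset$. This includes solvable monotone linear complementarity problems and matrix games. The local error bound holds (Robinson 1981; Luo and Tseng 1992), so Condition 4(a) is satisfied. Algorithm 3.1 therefore converges $R$-linearly to the minimum-norm solution, with no uniqueness or strict complementarity assumption. The dimension in (10) is at most $\dim S$, which may be far smaller than $N$.

**Example 3** Let $H$ and $H'$ be Hilbert spaces, $A:H\to H'$ a bounded linear operator with closed range, and $\Phi:H'\to H'$ a Lipschitz continuous, $\delta_0$-strongly monotone operator. Take
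$$Fx=A^*\Phi(Ax),\qquad C=\{x\in H:\langle a_i,x\rangle\le b_i,\ i=1,\dots,m\},$$
and assume $S\ne\emptyset$. The choice $\Phi(y)=y-y_0$ gives least squares problems with finitely many linear inequality constraints.

Strong monotonicity of $\Phi$ gives $S=\{x\in C:Ax=Az\}$. By Hoffman's lemma for operators with closed range (Bonnans and Shapiro 2000, Theorem 2.200), there is $\gamma>0$ with $\operatorname{dist}(q,S)\le\gamma\|Aq-Az\|$ for all $q\in C$. Thus, for $q\in C$ and $p\in S$,
$$\langle Fq,q-p\rangle\ge\delta_0\|Aq-Az\|^2\ge\delta_0\gamma^{-2}\operatorname{dist}(q,S)^2,$$
which is Condition 4(b). The lineality space $\Lambda=\ker A\cap\{a_1,\dots,a_m\}^\perp$ has codimension at most $m$ in $\ker A$, so $d(S)\le m$. Theorem 4.1 gives linear convergence to the minimum-norm solution, even when both $H$ and $S$ are infinite-dimensional.
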